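# A Note on the Cost of Alternating Generalization and Deduction

Claude

*Autonomous unpublished manuscript*

Plotkin (1970) offers least generalization as a rule of induction, and shows that on words it is easy to apply. He remarks, following Burstall, that it is a product whose dual is unification, and does not pursue the remark. We ask what happens when the two operations are used together, each on the results of the other.

Suppose that Ann holds the third of a set of keys, and that we know:

*Fits*(key(1), lock(1)),  *Fits*(key(2), lock(2)),  *Opens*(Ann, lock(1)),

*Fits*(key(3), $y$) $\supset$ *Opens*(Ann, $y$).

Induction gives *Fits*(key($x$), lock($x$)). Only now can we deduce *Opens*(Ann, lock(3)), and a second induction gives *Opens*(Ann, lock($x$)). The atoms obtainable in this way from a finite set of definite clauses form its *closure*. Since induction is unsound, we should like to know whether the closure contains an instance of a given atom that is known to be false. We call this the *conflict problem*.

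Plotkin's theorem on words extends to this setting: the closure is described by at most one atom for each predicate letter, and these atoms can be computed. This much is known. It rests on the absence of infinite chains of ever more general atoms (Reynolds 1970), and the iteration is essentially the one that Marriott, Naish and Lassez (1990) use to specialize logic programs. We determine its cost.

1. With $k$ predicate letters the conflict problem is $(k-1)$-EXPTIME-complete, for every $k\geq1$. The describing atoms can have a $(k-1)$-fold exponential number of variables. When $k$ is not fixed the problem is TOWER-complete, so it has no elementary time bound.
2. Without recursion the problem is 2-EXPTIME-complete.
3. If clauses are generalized, rather than atoms, membership in the closure is undecidable for one fixed set of six function-free clauses.

The lower bounds in 1 and 2 need only unary predicate letters, one binary function letter, and clauses of at most two literals.

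The strongest earlier lower bounds that we know to bear on the closure of atoms are singly exponential. Repeated generalization can enlarge a term graph exponentially (Gulwani and Necula 2004). Unification is P-complete (Dwork, Kanellakis and Mitchell 1984), and unification combined with copying, as in ML type inference, is EXPTIME-complete (Mairson 1990; Kfoury, Tiuryn and Urzyczyn 1994). From the work on ML we borrow the idea of carrying out a machine step by unification and composing fresh copies of that step. Our main new device, lemma 2.3, gains a further exponential from every predicate letter.

For comparison, deduction alone is undecidable for two-literal clauses (Reynolds 1970), and NEXPTIME-complete for non-recursive definite clauses (Dantsin and Voronkov 1997).

## PRELIMINARIES

By a *word* we mean a term or an atom. As in Plotkin's paper, $V\leq W$ means that $W$ is an instance of $V$, and $V\sim W$ that they are alphabetic variants. The set of all instances of $V$, ground or not, is $I(V)$. Words are *apart* if no two of them share a variable. The *size* $|W|$ counts occurrences of variables and letters. We put $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$.

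A *system* is a finite set $S$ of clauses $B_1\wedge\dots\wedge B_r\supset A$, where $r\geq0$ and $A$ and the $B_i$ are atoms. Its size is the total size of its atoms. Its *closure* $\mathrm{cl}(S)$ is the least set of atoms which contains:

1. every instance of a member;
2. $A\sigma$, whenever $B_1\wedge\dots\wedge B_r\supset A$ is in $S$ and all the $B_i\sigma$ are members;
3. the least generalization $\inf\{A,A'\}$ of any two members with the same predicate letter.

We use three elementary facts. For the first two, words may be stored as acyclic graphs with shared subterms.

**(a)** A least generalization of two words is found by descending through both as long as they begin with the same letter. Wherever the descent stops, at subterms $s$ and $t$, one puts a variable $x_{s,t}$ (Plotkin 1970, theorem 1). Its graph therefore needs at most one node for each pair of nodes, and can be found in polynomial time. Each of its subterms is a least generalization of the subterms in the same place (Plotkin 1970, lemma 2).

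**(b)** Given a clause as above and atoms $G_1,\dots,G_r$, the set of those $A\sigma$ with $B_i\sigma\in I(G_i)$ for all $i$ is either empty or of the form $I(A')$. We call $A'$ the *consequence* of the clause from the $G_i$. It is found by unifying the $B_i$ with variants of the $G_i$, taken apart from each other and from the clause. On graphs this takes polynomial time and does not increase the total number of nodes or of edges (Paterson and Wegman 1978). A place in $A'$ is a path from the root, and is determined by its set of edges. Hence $|A'|\leq2^m$ if the clause and the $G_i$ have total size $m$.

**(c)** Let $K$ be a set of atoms with letter $P$ which satisfies 1 and 3. Suppose it satisfies 2 for the clauses concluding $P$, where antecedents with other letters are drawn from $\mathrm{cl}(S)$. Then $K$ contains every $P$-atom of $\mathrm{cl}(S)$. Indeed, deleting from $\mathrm{cl}(S)$ the $P$-atoms outside $K$ leaves a set satisfying 1–3.

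A system is *simple* if its clauses have at most two literals, its predicate letters are unary, and its terms are built from variables and one binary function letter $\langle\ ,\ \rangle$. We abbreviate $\langle t_1,\langle t_2,\dots,t_p\rangle\rangle$ to $\langle t_1,t_2,\dots,t_p\rangle$.

The class $j$-EXPTIME is deterministic time $\exp_j(n^{O(1)})$, so that 0-EXPTIME is P. Completeness for these classes is under logarithmic-space reductions. TOWER is time $\exp_{f(n)}(1)$ with $f$ elementary, and completeness for it is under elementary reductions (Schmitz 2016).

## WORDS

We first record the known iteration, with the bound that we shall show to be tight.

***Theorem* 1**

Let $S$ be a system of size $n$ with $k$ predicate letters and at most $\rho$ antecedents in each clause, where $1\leq\rho\leq n$. For each letter $P$ occurring in $\mathrm{cl}(S)$, the $P$-atoms of $\mathrm{cl}(S)$ are the instances of one atom $G_P$, and

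$$|G_P|\leq\exp_{k-1}(4\rho n).$$

The algorithm below finds these atoms in time polynomial in this bound.

*1.* Start with every $G_P$ undefined.

*2.* Look for a clause which has a consequence $A$ from the atoms defined so far, with letter $P$ say, such that $G_P$ is undefined or $A\notin I(G_P)$. Stop if there is none.

*3.* Replace $G_P$ by $A$ if it was undefined, and by $\inf\{G_P,A\}$ otherwise. Return to *2*.

*Proof.* Every value taken by $G_P$ lies in $\mathrm{cl}(S)$. If the algorithm stops, the union of the sets $I(G_P)$ satisfies 1–3, and so equals $\mathrm{cl}(S)$.

Once defined, $G_P$ never grows in size. Put $s_1=n$ and $s_{j+1}=2^{2\rho s_j}$. The first atom to be defined is a unit clause of $S$. Since $n+\rho s_j\leq2\rho s_j$, fact (b) shows inductively that the $j$th atom to be defined has size at most $s_j$. Also $4\rho s_{j+1}\leq2^{4\rho s_j}$, so $s_k\leq\exp_{k-1}(4\rho n)$.

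For termination we use Reynolds' measure: $\mu(W)$ is $|W|$ less the number of distinct variables of $W$. We have $\mu(W\sigma)-\mu(W)\geq\sum_x\mu(x\sigma)\geq0$, where $x$ ranges over the distinct variables of $W$. If $\mu(W\sigma)=\mu(W)$, every $x\sigma$ is thus a variable, and these variables must be distinct. So $\mu(G_P)$ falls at every change after the first, and stage *3* is entered at most $k(s_k+1)$ times.

We keep consequences as graphs and write out only the $G_P$. By (a) and (b), each pass then takes time polynomial in $s_k$. ∎

***Theorem* 2**

There is a constant $c$ with the following property. For all $k,m\geq1$ there is a simple system with $k$ predicate letters, $2k-1$ clauses and size at most $c(k+m)$, for which some $G_P$ has at least $\exp_{k-1}(m)$ distinct variables.

For fixed $k$, the largest $G_P$ arising from a simple system of size at most $n$ therefore has size $\exp_{k-1}(\Theta(n))$. Since we count distinct variables, sharing subterms does not help.

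*Proof.* We shall let terms stand for relations between terms. If one predicate letter holds the $d$th power of a suitable relation, a single deduction gives the next letter a term with $2^d$ identical parts. Induction then makes these parts independent of one another, and the result stands for a $2^d$th power.

A *link* is a term $q=\langle l,r,a,b\rangle$. It stands for the relation

$$R(q)=\{(u,v)\mid\langle w,w,u,v\rangle\in I(q)\text{ for some term }w\}.$$

Thus it relates $a$ to $b$ subject to the equation $l=r$, which is left unsolved. The *product* of $q$ and $q'=\langle l',r',a',b'\rangle$ is the link

$$q*q'=\langle\langle l,l',b\rangle,\ \langle r,r',a'\rangle,\ a,\ b'\rangle .$$

The product commutes with substitution, and $|q*q'|=|q|+|q'|+1$. Bold letters denote links made of four variables. These variables are distinct from each other and from all other variables in use.

We need two kinds of power. Put $q^{[0]}=q^{(0)}=q$. Let $q^{[j+1]}=q^{[j]}*q^{[j]}$, and let $q^{(j+1)}$ be the product of two variants of $q^{(j)}$ which are apart. Then $q^{(j)}\leq q^{[j]}$, and the product of any two instances of $q^{(j)}$ is an instance of $q^{(j+1)}$.

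For a link $q$ without constants and $d\geq0$, define

$$\begin{aligned}
T_d&=\langle q^{[d]},\dots,q^{[0]},e\rangle,\\
B_d&=\big\langle\langle\mathbf x_d,\dots,\mathbf x_0,e_1\rangle,\ \langle\mathbf y_d,\dots,\mathbf y_0,e_2\rangle,\ \langle\mathbf x_{d-1}*\mathbf y_{d-1},\dots,\mathbf x_0*\mathbf y_0,\mathbf x_0,e_1\rangle\big\rangle,\\
E_d(q)&=\langle T_d,T_d',B_d\rangle .
\end{aligned}$$

Here $e,e_1,e_2$ are new variables, $T_d'$ is a variant of $T_d$, and $T_d,T_d',B_d$ are apart. The third component of $B_0$ is $\langle\mathbf x_0,e_1\rangle$.

Let $\gamma$ be the fixed link $\langle w,w,\alpha,\beta\rangle$, where

$$\begin{aligned}
\alpha&=\big\langle\langle\mathbf a,s\rangle,\ \langle\mathbf b,t\rangle,\ \langle\langle\mathbf x,u\rangle,\langle\mathbf y,v\rangle,z\rangle\big\rangle,\\
\beta&=\big\langle\langle\mathbf a*\mathbf a,\mathbf a,s\rangle,\ \langle\mathbf b*\mathbf b,\mathbf b,t\rangle,\ \langle\langle\mathbf x',\mathbf x,u\rangle,\langle\mathbf y',\mathbf y,v\rangle,\langle\mathbf x*\mathbf y,z\rangle\rangle\big\rangle .
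\end{aligned}$$

Now let $q$ be any link built from variables by pairing. Put $q_k=q$, and $q_i=\gamma$ for $i<k$. Let $h_1$ be the product, bracketed to the right, of $m$ variants of $q_1$ which are apart. The system $S(k,m,q)$ consists of the unit clause $P_1(\langle\langle h_1,s\rangle,t\rangle)$ and, for $2\leq i\leq k$, the clauses

$$P_{i-1}(\langle\langle\langle w,w,E_0(q_i),v\rangle,s\rangle,t\rangle)\supset P_i(v),\tag{1}$$

$$P_i(\langle x,y,\langle x,y,z\rangle\rangle)\supset P_i(\langle z,z,\langle x,y,z\rangle\rangle).\tag{2}$$

The variables $s,t,v,w$ are new. When an atom has the form $P(\langle\langle h,t_1\rangle,t_2\rangle)$ with $h$ a link, we call $h$ its *leading link*.

The system $S(k,m,\gamma)$ is simple and has size $O(k+m)$, so the theorem follows from lemma 2.4 below. Lemmas 2.1 and 2.2 account for clause (1), and lemma 2.3 for clause (2).

***Lemma* 2.1**

If $q$ and $q'$ are apart, then $R(q*q')$ is $R(q)$ followed by $R(q')$. In particular, $R(q^{(d)})=R(q)^{2^d}$.

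*Proof.* The relation $R(q*q')$ consists of the pairs $(a\sigma,b'\sigma)$ such that $l\sigma=r\sigma$, $l'\sigma=r'\sigma$ and $b\sigma=a'\sigma$. The substitution $\sigma$ can be chosen independently on $q$ and on $q'$. ∎

***Lemma* 2.2**

The image of $I(E_d(q))$ under $R(\gamma)$ is $I(E_{d+1}(q))$.

*Proof.* The relation $R(\gamma)$ consists of the pairs $(\alpha\sigma,\beta\sigma)$. Match $\alpha$ with $E_d(q)$, and send $\mathbf x',\mathbf y'$ to $\mathbf x_{d+1},\mathbf y_{d+1}$. This gives a substitution $\theta$ with $\alpha\theta=E_d(q)$ and $\beta\theta=E_{d+1}(q)$. So every instance of $E_{d+1}(q)$ lies in the image.

Conversely, suppose $\alpha\sigma=E_d(q)\tau$. Then $\sigma$ and $\theta\tau$ agree on the variables of $\alpha$. The variables of $\mathbf x_{d+1}$ and $\mathbf y_{d+1}$ do not occur in $E_d(q)$, so we can choose $\tau$ on them to obtain agreement on $\mathbf x'$ and $\mathbf y'$ as well. Then $\beta\sigma=E_{d+1}(q)\tau$. ∎

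***Lemma* 2.3**

Let $q$ be a link without constants. The system consisting of the unit clause $P_i(E_d(q))$ and clause (2) has closure $I(G)$, where the leading link of $G$ is a variant of $q^{(d)}$.

*Proof.* Theorem 1 provides $G$. We first bound it on both sides.

Let $L=\langle q^{(d)},\dots,q^{(0)},e\rangle$, with the components taken apart. Its instances are the terms $X=\langle X_d,\dots,X_0,t\rangle$ with $X_j\in I(q^{(j)})$ for all $j$. Given two such terms $X$ and $Y$, there is exactly one $Z$ with $\langle X,Y,Z\rangle\in I(B_d)$, namely

$$Z=\langle X_{d-1}*Y_{d-1},\dots,X_0*Y_0,X_0,t\rangle.\tag{3}$$

This $Z$ is again an instance of $L$.

Let $H=P_i(\langle L,L',B_d\rangle)$, where $L'\sim L$ and the three components are apart. We have just shown that $I(H)$ is closed under clause (2). It also contains $P_i(E_d(q))$. Hence

$$H\leq G\leq P_i(E_d(q)).$$

It follows that $G=P_i(\langle X,Y,B\rangle)$ with $X,Y\in I(L)$, with $B\sim B_d$, and with $X_0\sim Y_0\sim q$.

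Moreover $X$, $Y$ and $B$ are apart. A variable common to two of them would be sent to a term occurring in two of $T_d,T_d',B_d$. There are no constants, so that term would contain a variable, which is impossible.

Define $Z$ from these $X$ and $Y$ by (3). By substituting for the variables of $B$ alone we turn $G$ into $P_i(\langle X,Y,\langle X,Y,Z\rangle\rangle)$. Clause (2) then puts $P_i(\langle Z,Z,\langle X,Y,Z\rangle\rangle)$ in $I(G)$. Thus $X\leq Z$ and $Y\leq Z$, and for $j<d$,

$$q^{(j+1)}\leq X_{j+1}\leq X_j*Y_j,\qquad q^{(j+1)}\leq Y_{j+1}\leq X_j*Y_j .$$

If $X_j$ and $Y_j$ are variants of $q^{(j)}$ then, since they are apart, $X_j*Y_j\sim q^{(j+1)}$. So $X_{j+1}\sim Y_{j+1}\sim q^{(j+1)}$. By induction the leading link $X_d$ is a variant of $q^{(d)}$. ∎

***Lemma* 2.4**

In $S(k,m,q)$, each $G_{P_i}$ has a leading link $h_i$ with at least $\exp_{i-1}(m)$ distinct variables, and

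$$R(h_i)=R(q_i)^{\exp_{i-1}(m)}.$$

*Proof.* For $i=1$ this follows from lemma 2.1. Let $i>1$ and $d=\exp_{i-2}(m)$, and assume $R(h_{i-1})=R(\gamma)^d$.

The variables $s$ and $t$ occur only once in clause (1), and so impose no condition. The conclusions of (1) are therefore the atoms $P_i(v)$ with $v$ in the image of $I(E_0(q_i))$ under $R(h_{i-1})$. By lemma 2.2, these are the instances of $P_i(E_d(q_i))$.

By (c), the $P_i$-atoms of the closure are those described in lemma 2.3. So $h_i\sim q_i^{(d)}$. This link has at least $2^d$ variables, and lemma 2.1 gives its relation. ∎

Theorem 2 is now proved. It leaves open the possibility that some other representation of the closure is cheaper to use. The next theorem, with the time hierarchy theorem, excludes this.

***Theorem* 3**

For each $k\geq1$, the conflict problem for systems with $k$ predicate letters is $(k-1)$-EXPTIME-complete. With no bound on $k$ it is TOWER-complete. Both statements remain true for simple systems.

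*Proof.* For the upper bounds, compute $G_P$ by theorem 1 and unify it with the given atom. For the lower bounds we express a step of a machine by a link.

Let $M$ be a deterministic one-tape machine whose states and letters are both numbered $1,\dots,p$, with $p\geq3$. State 1 accepts and state 2 rejects. Having entered either, the machine stays in it and moves right for ever. The leftmost cell is never scanned. The tape is finite and ends with a marker $\dashv$, which occurs nowhere else. When the marker is scanned it is overwritten and a new one is appended.

For use in theorem 4 we also give the machine a *store*, which holds a term. There is a fixed term $\pi$, and for each state $s$ and letter $a$ a term $\pi_{s,a}$ whose variables occur in $\pi$. The store must always have the form $\pi\theta$, and the instruction for $(s,a)$ changes it to $\pi_{s,a}\theta$. In states 1 and 2 it is unchanged. For an ordinary machine, $\pi$, all the $\pi_{s,a}$ and the store are a single variable.

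Write $\underline a$ for $\langle\langle x_1,\dots,x_p\rangle,x_a\rangle$, with new variables at every occurrence. Let $c$ be a configuration with state $s$, tape $a_{-i}\dots a_j$, scanned letter $a_0$ and store $\pi\theta$. Its *code* is

$$\hat c=\big\langle\underline s,\ \langle\underline{a_{-1}},\dots,\underline{a_{-i}},e\rangle,\ \langle\underline{a_0},\dots,\underline{a_j},e'\rangle,\ \pi\theta\big\rangle,$$

where $e$ and $e'$ are new variables.

Take new variables $u,v,w,x,y,z$. Let $v_a$ be $\langle\underline{\dashv},v\rangle$ if $a$ is the marker, and $v$ otherwise. If the instruction for $(s,a)$ writes $b$ and enters $s'$, put

$$t_{s,a}=\begin{cases}\langle\underline{s'},\ \langle\underline b,x,u\rangle,\ v_a,\ \pi_{s,a}\rangle&\text{for a move to the right,}\\ \langle\underline{s'},\ u,\ \langle x,\underline b,v_a\rangle,\ \pi_{s,a}\rangle&\text{for a move to the left.}\end{cases}$$

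Put $t_s=\langle t_{s,1},\dots,t_{s,p}\rangle$, and define

$$\alpha_M=\big\langle\langle\langle t_1,\dots,t_p\rangle,y\rangle,\ \langle x,u\rangle,\ \langle\langle y,z\rangle,v\rangle,\ \pi\big\rangle,\qquad q_M=\langle w,w,\alpha_M,z\rangle .$$

***Lemma* 3.1**

If $c'$ is the successor of $c$, the image of $I(\hat c)$ under $R(q_M)$ is $I(\hat{c}')$.

*Proof.* Take $\hat c$ apart from $\alpha_M$. The parts from which $\hat c$ is assembled are apart, so they can be matched separately. Hence $\alpha_M\sigma\in I(\hat c)$ iff:

1. $y\sigma=t_s\sigma$ and $z\sigma=t_{s,a_0}\sigma$;
2. $x\sigma$, $u\sigma$, $v\sigma$ and $\pi\sigma$ are instances of $\underline{a_{-1}}$, $\langle\underline{a_{-2}},\dots,e\rangle$, $\langle\underline{a_1},\dots,e'\rangle$ and $\pi\theta$ respectively.

A list with no letters is here just its final variable. Condition 1 comes from matching $\underline s$ and $\underline{a_0}$. Since $y$ and $z$ do not occur in $t_s$, it determines $y\sigma$ and $z\sigma$ and restricts nothing else.

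Put the first three terms of condition 2 for $x,u,v$ in $t_{s,a_0}$, and apply $\theta$ to the variables of $\pi$. The possible values of $z\sigma$ are exactly the instances of the resulting term, and that term is $\hat c'$. ∎

To test the final state, let

$$\omega=\langle\langle x_1,\langle x_1,x_1\rangle,x_3,\dots,x_p\rangle,x_1\rangle .$$

This is an instance of $\underline1$. It has no common instance with $\underline2$, since no term $t$ equals $\langle t,t\rangle$.

Suppose an ordinary machine $M$, started in $c_0$, accepts or rejects within $N$ steps. By lemma 3.1, a link $h$ with $R(h)=R(q_M)^N$ has a common instance with

$$\lambda=\langle w,w,\hat c_0,\langle\omega,v\rangle\rangle\tag{4}$$

iff $M$ accepts. Here $w$, $\hat c_0$, $\omega$ and $v$ are taken apart. Take $N=\exp_{k-1}(m)$. By lemma 2.4, the closure of $S(k,m,q_M)$ contains an instance of $P_k(\langle\langle\lambda,s\rangle,t\rangle)$, with $s,t$ new variables, iff $M$ accepts.

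For a language in $(k-1)$-EXPTIME we fix $M$ and take $m$ polynomial in the length of the input. The system and the atom can then be written in logarithmic space. For a language in TOWER we take $m=1$, and $k$ elementary in the length of the input. ∎

A system is *non-recursive* if its predicate letters can be ordered so that, in each clause, the letters of the antecedents precede that of the conclusion. Its closure is found in one pass, with at most one unification and one generalization for each clause. Even this is expensive.

***Theorem* 4**

The conflict problem for non-recursive systems is 2-EXPTIME-complete, and remains so for simple ones.

*Proof.* For the upper bound, let the system have size $n\geq2$, and treat the letters in order. By (c), $G_P$ is the least generalization of the consequences of the $r_P$ clauses concluding $P$, if there are any such consequences.

Suppose the earlier atoms have graphs with at most $s$ nodes, where $s\geq n$. Each consequence has at most $n+ns\leq s^3$ nodes, so $G_P$ has at most $s^{3r_P}$. Since $3r\leq3^r$ and $\sum r_P\leq n$, no graph has more than $n^{3^n}$ nodes. By (a) and (b), the time is polynomial in this number.

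For the lower bound, let $q$ be a link built from variables by pairing, let $m\geq1$, and put $d=2^m$. We construct a simple non-recursive system of size $O(m+|q|)$ in which $G_{K_0}\sim K_0(q^{(d)})$. This suffices. With $q=q_M$ we have $R(q^{(d)})=R(q_M)^{\exp_2(m)}$, and we ask about $K_0(\lambda)$, with $\lambda$ as in (4).

***Lemma* 4.1**

Let $\tau_1,\dots,\tau_r$ send variables to variables. Suppose that any two distinct variables of $W$ have distinct images under some $\tau_i$. Then $W$ is a least generalization of $W\tau_1,\dots,W\tau_r$.

*Proof.* A least generalization has the form $W\sigma$, and there are $\sigma_i$ with $W\sigma\sigma_i=W\tau_i$. So $x\sigma\sigma_i=x\tau_i$ for each variable $x$ of $W$. Hence the $x\sigma$ are variables, and they are distinct. ∎

Let $q'$ be a variant of $q$ apart from it, and put

$$U_i=(q^{[i]}*q'^{[i]})^{[d-1-i]}\qquad(0\leq i<d).$$

Number the factors of $q^{(d)}$ from $0$ to $2^d-1$. Then $U_i$ is obtained by renaming each factor to $q$ or to $q'$, according to bit $i$ of its number. By lemma 4.1, $q^{(d)}$ is a least generalization of the $U_i$. Let $\Phi$ be the complete binary tree of pairs, of height $m$, whose leaves are $U_0,\dots,U_{d-1}$. We shall produce $\Phi$ and then generalize its leaves.

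*Building $\Phi$.* We use a machine with $\pi=\langle\mathbf a,\mathbf b,\mathbf x,\mathbf y,t\rangle$ and initial store $\langle q,q',q,q,e\rangle$. The entries after the first two form a stack, whose two initial entries are only padding. Each $\pi_{s,a}$ is either $\pi$ or one of

$$\langle\mathbf a,\mathbf b,\mathbf a,\mathbf x,\mathbf y,t\rangle,\quad\langle\mathbf a,\mathbf b,\mathbf b,\mathbf x,\mathbf y,t\rangle,\quad\langle\mathbf a,\mathbf b,\mathbf x*\mathbf x,\mathbf y,t\rangle,\quad\langle\mathbf a,\mathbf b,\mathbf y*\mathbf x,t\rangle,\quad\langle\mathbf a,\mathbf b,\langle\mathbf y,\mathbf x\rangle,t\rangle .$$

These push $q$, push $q'$, square the top entry, multiply the top two, and pair the top two. A pair of links is itself a link. So the store matches $\pi$ as long as the padding is not consumed.

Each $U_i$ takes $O(d)$ of these operations, and $\Phi$ takes $O(d^2)$. One fixed machine, given $m$ in unary, can issue them using counters of $O(m)$ bits. It then accepts, with $\Phi$ on top of the stack, within $2^{m'}$ steps, where $m'=O(m)$. Let $g$ be its link and $c_1$ its initial configuration.

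*Running the machine.* Let $g'$ be a variant of $g$ apart from it. Take the unit clause $Q_0(\langle g,g'\rangle)$ and, for $j<m'$,

$$Q_j(\langle\mathbf x,\mathbf y\rangle)\supset Q_{j+1}(\langle\mathbf x*\mathbf x,\mathbf y*\mathbf y\rangle),\qquad Q_j(\langle\mathbf x,\mathbf y\rangle)\supset Q_{j+1}(\langle\mathbf x*\mathbf y,\mathbf x*\mathbf y\rangle).$$

Any two of the four factors differ in one of the two conclusions. By lemma 4.1 and induction, the argument of $G_{Q_j}$ is a pair of variants of $g^{(j)}$ which are apart. Add the clause

$$Q_{m'}(\langle\langle w,w,\hat c_1,\langle z_1,z_2,z_3,\langle z_4,z_5,z,z_6\rangle\rangle\rangle,t\rangle)\supset K_m(z),$$

in which the displayed variables are new. It reads the top of the stack after $2^{m'}$ steps. By lemmas 2.1 and 3.1, $G_{K_m}\sim K_m(\Phi)$.

*Generalizing the leaves.* Finally add, for $j<m$,

$$K_{j+1}(\langle u,v\rangle)\supset K_j(u),\qquad K_{j+1}(\langle u,v\rangle)\supset K_j(v).$$

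The argument of $G_{K_j}$ is a least generalization of the two halves of the argument of $G_{K_{j+1}}$. By (a), it is a tree of height $j$, each leaf of which is a least generalization of the two corresponding leaves. So the argument of $G_{K_0}$ is a least generalization of all the $U_i$, and hence a variant of $q^{(d)}$. ∎

## CLAUSES

In Plotkin's board game the clauses to be generalized have antecedents which describe a position. To allow for this, declare some predicate letters *descriptive* and forbid them in conclusions. Call the others *defined*. A *hypothesis* is a clause $K\supset A$, where $K$ is a finite set of descriptive atoms and $A$ has a defined letter. Let $\mathrm{Cl}(S)$ be the least set of hypotheses which contains:

1. every hypothesis subsumed by a member;
2. $K\supset A$, whenever $B_1\wedge\dots\wedge B_r\supset A$ is an instance of a clause of $S$ and, for each $i$, either $B_i\in K$ or $K\supset B_i$ is a member;
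3. the least generalization of any two members whose conclusions have the same letter.

The generalization in 3 is that of Plotkin's theorem 3. It is formed by generalizing all pairs of literals with the same sign and letter, using the same variables $x_{s,t}$ throughout. When there are no descriptive letters, $\mathrm{Cl}(S)=\mathrm{cl}(S)$.

Theorem 1 has no counterpart here, even without function letters. The proof obtains grids as products, as in the NEXPTIME-hardness results of Willard (2010) and ten Cate and Dalmau (2015). Jung, Lutz and Wolter (2020) prove related undecidability results in description logic. The coding of a machine by tiles is standard.

***Theorem* 5**

Let $H$ and $V$ be descriptive, and let $S_0$ be the system

$$\begin{array}{ll}
H(x,x)\wedge V(x,x)\supset Row(x),&H(x,x)\wedge V(x,x)\supset Col(x),\\
H(x,y)\wedge V(x,x)\wedge Row(y)\supset Row(x),\quad&V(x,y)\wedge H(x,x)\wedge Col(y)\supset Col(x),\\
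Row(x)\supset Grid(x),&Col(x)\supset Grid(x).
\end{array}$$

It is undecidable whether a hypothesis $K\supset Grid(t)$, all of whose terms are constants, belongs to $\mathrm{Cl}(S_0)$. In particular, $\mathrm{Cl}(S_0)$ is not the set of hypotheses subsumed by the members of any finite set of clauses.

*Proof.* A *tiling in $K$* is a map $f$ from $\mathbb N^2$ to terms such that $K$ contains $H(f(i,j),f(i+1,j))$ and $V(f(i,j),f(i,j+1))$ for all $i,j$. Its *origin* is $f(0,0)$. It has *type* $(m,n)$ if always $f(i,j)=f(\min(i,m),\min(j,n))$. It then has every larger type too.

For a defined letter $X$, let $C^X_{m,n}$ be the hypothesis with conclusion $X(x_{0,0})$ and antecedents

$$H(x_{i,j},x_{\min(i+1,m),j}),\qquad V(x_{i,j},x_{i,\min(j+1,n)})\qquad(0\leq i\leq m,\ 0\leq j\leq n).$$

It subsumes $K\supset X(t)$ iff there is a tiling in $K$ of type $(m,n)$ with origin $t$. In particular, it becomes more general as $m$ and $n$ increase.

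***Lemma* 5.1**

$\mathrm{Cl}(S_0)$ consists of the hypotheses subsumed by some $C^{Row}_{m,0}$, $C^{Col}_{0,n}$ or $C^{Grid}_{m,n}$.

*Proof.* This set satisfies 1. Two of its members with the same letter are subsumed by a single one of the listed clauses, and so is their least generalization. This gives 3.

For 2, the first clause for $Row$ yields a constant tiling. The second puts a constant column in front of a tiling of type $(m,0)$, and yields one of type $(m+1,0)$. The clauses for $Col$ are symmetrical, and those for $Grid$ keep the same tiling.

Conversely, take for $K$ the antecedents of $C^{Row}_{m,0}$. Using 2, we obtain the conclusions $Row(x_{m,0}),\dots,Row(x_{0,0})$ and $Grid(x_{0,0})$ in turn. So $C^{Row}_{m,0}$ and $C^{Grid}_{m,0}$ are members, and likewise $C^{Col}_{0,n}$ and $C^{Grid}_{0,n}$. The least generalization of $C^{Grid}_{m,0}$ and $C^{Grid}_{0,n}$ is $C^{Grid}_{m,n}$, if we write $x_{i,j}$ for the variable belonging to the pair $(x_{i,0},x_{0,j})$. ∎

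Now take a Turing machine started on a blank, one-way infinite tape, whose head stays on the tape and moves at every step until it halts. Write its configuration at time $j$ as a sequence $c_j(0),c_j(1),\dots$ over a finite alphabet $\Sigma$, recording the state in the scanned cell. Put $c_j(-1)=\#\notin\Sigma$, and let a halted configuration repeat. There is a function $\delta$ with

$$c_{j+1}(i)=\delta(c_j(i-1),c_j(i),c_j(i+1)).$$

Take as constants the tuples $(a,b,c,\varepsilon)$ in $(\Sigma\cup\{\#\})\times\Sigma^2\times\{0,1\}$ such that $c$ is blank if $\varepsilon=1$. For $t=(a,b,c,\varepsilon)$ and $t'=(a',b',c',\varepsilon')$, let $K$ contain

- $H(t,t')$ iff $(a',b',\varepsilon')=(b,c,\varepsilon)$;
- $V(t,t')$ iff $b'=\delta(a,b,c)$, $\varepsilon'=0$, and either both or neither of $a,a'$ are $\#$.

Let $t_0=(\#,c_0(0),\text{blank},1)$. With this origin, $H$ determines the first row, and $V$ and $H$ determine each row from the one before. So there is exactly one tiling. It is $f(i,j)=(c_j(i-1),c_j(i),c_j(i+1),\varepsilon)$, with $\varepsilon=1$ just when $j=0$.

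If the machine halts, it uses finitely many steps and cells, and the tiling has a type. If the tiling has type $(m,n)$, then $c_{n+1}=c_n$ and the machine has halted. By lemma 5.1, $K\supset Grid(t_0)$ is in $\mathrm{Cl}(S_0)$ iff the machine halts. The last assertion of the theorem follows because subsumption is decidable. ∎

## AN EXAMPLE

We follow the algorithm of theorem 1 through the system of lemma 2.3, with $d=2$. Let $a_1,a_2,\dots,b_1,b_2,\dots$ be variants of $q$, all apart. The current atom always has the form $P_i(\langle X,Y,B_2\rangle)$, where $Y$ is a variant of $X$ with $b$'s in place of $a$'s. The table shows the three links in $X$, and those in the term $Z$ deduced from $X$ and $Y$.

| | link 2 | link 1 | link 0 |
|---|---|---|---|
| $X$ at the start | $(a_1*a_1)*(a_1*a_1)$ | $a_1*a_1$ | $a_1$ |
| $Z$, by deduction | $(a_1*a_1)*(b_1*b_1)$ | $a_1*b_1$ | $a_1$ |
| $X$, by induction | $(a_1*a_1)*(a_2*a_2)$ | $a_1*a_2$ | $a_1$ |
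| $Z$, by deduction | $(a_1*a_2)*(b_1*b_2)$ | $a_1*b_1$ | $a_1$ |
| $X$, by induction | $(a_1*a_3)*(a_2*a_4)$ | $a_1*a_2$ | $a_1$ |

Each induction gives a separate variant of $q$ to each distinct pair of factors in the two rows above it. After the second, the four factors of the leading link are apart, and it stands for $R(q)^4$. The next $Z$ is an instance of $X$, so the algorithm stops.

In $S(5,2,\gamma)$ this happens for $P_2$, and then again for $P_3$, $P_4$ and $P_5$ with $d=4$, $16$ and $65536$. That system has nine clauses, none with more than two literals, and its atom $G_{P_5}$ has at least $2^{65536}$ distinct variables.

## FURTHER RESULTS

Two remarks concern the form of the systems used above.

First, the lower bounds do not depend on observations that contain variables. Each system constructed for theorems 2–4 has just one unit clause. Replace it by two ground instances, using a different new constant for each variable in each. Their least generalization is the original atom, so the closure is the same.

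Second, the binary function letter cannot be dispensed with. Suppose no function letter has more than one place. In the proof of theorem 1, each argument of a consequence is then a single path in a graph with at most $n+\rho s_j$ nodes, so we may take $s_{j+1}=3n^2s_j$. Every $G_P$ then has size at most $(3n^2)^k$. The conflict problem for such systems is in EXPTIME, and in P for fixed $k$.
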